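\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}

\title{Undetermined Correlators in Multi-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the correlators left free by the full set of planar loop equations of several
multi-matrix models, when no positivity or analyticity is imposed. The interactions of the quartic
two-matrix model and the cubic three-matrix model define Sklyanin algebras, and the couplings at
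which spectral curves were recently found are degenerate points of these algebras. When the
Sklyanin curve is smooth and its automorphism has infinite order, we prove that the number of new
free correlators per level is periodic, with periods $(2,3,2,2)$ and $(3,3,2)$ respectively. For
coupling ratios outside a countable union of curves, the loop equations place no restriction at all
on the resolvent. We deduce that the cubic two-matrix model is the only generic non-Gaussian model
of two or more matrices whose loop equations close. For the recently solved models the number of
free correlators is finite and we compute it. It is eight for the 3-state Potts model with
arbitrary nonzero cubic couplings, where one parameter comes from a noncommuting classical solution.
\end{abstract}

\section{Overview}

Loop equations are the one tool that applies to every matrix model. In the planar limit they are
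quadratic relations among single-trace correlators, and they rarely have a unique solution. A
one-matrix model of degree $D$ leaves $D-2$ moments free. These describe how the eigenvalues are
shared among the $D-1$ critical points of the potential. Exact solutions and the numerical
bootstrap both begin by reducing all correlators to such a free set.

We study the corresponding count for integrals
\begin{equation}
 Z=\int \rmd X_0\cdots \rmd X_{n-1}\,e^{-N\Tr V(X_0,\dots,X_{n-1})}
\end{equation}
with a polynomial potential. Kulanthaivelu \cite{K}, extending \cite{COT}, has obtained spectral
curves for a list of such models by elimination among the loop equations of level at most seven.
The list contains the generic cubic two-matrix model, four quartic two-matrix models, a cubic
three-matrix model and the 3-state Potts model with unequal couplings. Every curve contains
correlators that the elimination does not fix. Would equations of higher level fix them? And how
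many correlators become free when the couplings are moved away from the values on the list?

The number of free correlators is the dimension of the `search space' of Lin \cite{Lin}, who
estimated it heuristically by comparing the numbers of equations and unknowns. Small search spaces
have been reported for particular models \cite{HKP,KPPS}, while Kazakov and Zheng observed that in
a quartic model the number grows with the cutoff \cite[appendix F]{KZ}. For the bilinear two-matrix
model the parameters are the filling fractions of Eynard's solution \cite{Eynard}, and the idea
that noncommuting classical solutions also carry filling fractions appears in \cite{Ferrari}. To
prove that a correlator is free one must show that no equation, of any level, constrains it. We
know of no earlier proof of this kind for the generic quartic model or the Potts model.

We reduce the problem to the algebra of classical equations of motion. For the quartic and cubic
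interactions containing the examples of \cite{K} this is a Sklyanin algebra, described by a curve
$E$ with an automorphism $\sigma$. The four quartic models and the three-matrix model all lie at
points where this description degenerates. If instead $E$ is smooth and $\sigma$ has infinite
order, we show that two or three new correlators are free at every level. Outside a countable union
of curves in the plane of coupling ratios, every formal series $z^{-1}+O(z^{-2})$ is the resolvent
of a solution (Theorem~\ref{thm:main}). It follows that the loop equations of the general potential
of degree $D\geq3$ in $n\geq2$ matrices close only for $(n,D)=(2,3)$
(Corollary~\ref{cor:general}). For each model of \cite{K} we show that the solutions form a
finite-dimensional affine space, and find coordinates on it (Theorems~\ref{thm:finite}
and~\ref{thm:potts}). We do not treat the nondegenerate couplings at which $E$ fails to be a smooth
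curve or $\sigma$ has finite order.

Section 2 fixes the notation and Section 3 develops the counting method. Section 4 applies it at
generic couplings. The solvable two- and three-matrix models follow in Section 5, and the Potts
model in Section 6. Two algebraic arguments are given in the appendices.

\section{Preliminaries}

Let $\cA=\C\langle X_0,\dots,X_{n-1}\rangle$. For an algebra $S$ write $S_\natural=S/[S,S]$ for the
quotient by the linear span of commutators. Thus $\cA_\natural$ is spanned by cyclic words, and a
potential is an element $V\in\cA_\natural$. Its cyclic derivative $r_i\in\cA$ is obtained by
replacing each word with the sum of $vu$ over its factorisations $uX_iv$. Two identities follow
from the definition:
\begin{equation}\label{cyc}
 \sum_i[X_i,r_i]=0,\qquad
 \text{coefficient of $uX_jv$ in $r_i$}=\text{coefficient of $vX_iu$ in $r_j$}.
\end{equation}

A system of correlators is a linear form $p$ on $\cA_\natural$. We sometimes let it take values in
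a ring of formal power series. The variation $\delta X_i=P$, for a word $P$, gives the planar loop
equation
\begin{equation}\label{loop}
 L_i(P):=p(Pr_i)-\sum_{P=P_1X_iP_2}p(P_1)\,p(P_2)=0,
\end{equation}
and we extend $L_i$ linearly in $P$. A \emph{solution} is a form satisfying all these equations. It
is \emph{normalised} if $p(1)=1$. Its resolvent is the formal series
$W(z)=\sum_{k\geq0}p(X_0^k)z^{-k-1}$. The resolvent equations of \cite{K} are generating series of
the equations \eqref{loop}.

A set $\cB\subset\cA$ containing $1$ is a \emph{base} if every choice of complex values on $\cB$,
with $p(1)=1$, extends to exactly one solution, and all correlators are polynomials in these
values. The number of free correlators is then $|\cB|-1$. Suppose that a finite group of linear
substitutions, possibly combined with reversal of words, preserves both $V$ and the span of $\cB$
in $\cA_\natural$. By uniqueness, a solution is invariant exactly when its restriction to that span
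is. Symmetric solutions are therefore counted by the invariants in the span of $\cB$.

We say that the loop equations \emph{close} if they imply an identity $F(z,W(z))=0$. Here $F$ is a
polynomial whose coefficients are polynomials in the correlators, and at least one coefficient is
nonzero and depends on the couplings alone. `Imply' means that each coefficient of the series
$F(z,W(z))$ has a power in the ideal generated by \eqref{loop} and $p(1)-1$. If the couplings are
indeterminates, we allow rational functions of them as scalars.

The classical equations $r_i=0$ generate a two-sided ideal $I$, and define the \emph{Jacobi
algebra} $J=J(V)=\cA/I$. We write a general variation as $\xi=\sum_iP_ie_i$ and set
\begin{equation}
 L(\xi)=\sum_iL_i(P_i),\qquad d\xi=\sum_iP_ir_i\in\cA_\natural .
\end{equation}
The part of $L(\xi)$ that is linear in $p$ is $p(d\xi)$, and the cokernel of $d$ is $J_\natural$.
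This suggests that a basis of $J_\natural$ should be a base. The difficulty lies in the
\emph{syzygies}, the variations with $d\xi=0$, since each gives a purely quadratic equation. Every
potential has the syzygies
\begin{equation}\label{trivial}
 \sum_i[P,X_i]\,e_i,\qquad\qquad (a\,r_j\,b)\,e_i-(b\,r_i\,a)\,e_j ,
\end{equation}
for words $P,a,b$. We call their linear combinations \emph{trivial}.

\section{General counting strategy}

The first step is to show that trivial syzygies give no new constraints. This is a planar form of
the nilpotency of the Batalin--Vilkovisky operator on cyclic words \cite{Barannikov}.

\begin{lemma}\label{lem:bv}
For every linear form $p$ on $\cA_\natural$ we have $\sum_iL_i([P,X_i])=0$. Moreover
\begin{equation}\label{koszul}
 L_i(ar_jb)+\sum_{a=a_1X_ia_2}p(a_1)L_j(ba_2)+\sum_{b=b_1X_ib_2}p(b_2)L_j(b_1a)
\end{equation}
is invariant under the exchange $(a,i)\leftrightarrow(b,j)$.
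\end{lemma}

\begin{proof}
From \eqref{loop},
\begin{equation}\label{comm}
 L_i([P,X_i])=p(P[X_i,r_i])-\sum_{P=P_1X_iP_2}\bigl(p(P_1)p(X_iP_2)-p(P_1X_i)p(P_2)\bigr).
\end{equation}
On summing over $i$, the first term vanishes by \eqref{cyc} and the rest telescopes to zero.

Now expand \eqref{koszul}. The terms of $L_i(ar_jb)$ that split $a$ or $b$ cancel against the
linear parts of the $L_j$. What remains of $L_i(ar_jb)$ is $p(ar_jbr_i)-\sum p(au)p(vb)$, where the
sum is over the terms $uX_iv$ of $r_j$. This is invariant by \eqref{cyc}. The quadratic parts of
the $L_j$ contribute minus the sum of the following products, over the factorisations indicated:
\[
\begin{array}{ll}
 p(a_1)\,p(b_1)\,p(b_2a_2), & a=a_1X_ia_2,\quad b=b_1X_jb_2,\\
 p(b_1a_1)\,p(a_2)\,p(b_2), & a=a_1X_ja_2,\quad b=b_1X_ib_2,\\
 p(a_1)\,p(ba_2)\,p(a_3),   & a=a_1X_ia_2X_ja_3,\\
 p(b_1)\,p(b_2a)\,p(b_3),   & b=b_1X_jb_2X_ib_3 .
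\end{array}
\]
The exchange fixes each of the first two lines and swaps the last two.
\end{proof}

The \emph{level} of a word is its degree. Letters have degree one unless stated otherwise, but the
next theorem allows any rational degrees in the interval $(0,D)$.

\begin{theorem}\label{thm:lift}
Let $V=V_0+V_1$, where $V_0$ is homogeneous of degree $D$ and $V_1$ has lower degree. Suppose that
all syzygies of $V_0$ are trivial. Let $\cB\ni1$ consist of homogeneous elements whose classes form
a basis of $J(V_0)_\natural$. Then $\cB$ is a base for $V$. Furthermore, for a potential $U$ of any
degree, any complex values on $\cB$ extend uniquely to a $\C[[s]]$-valued solution for $V+sU$.
\end{theorem}

\begin{proof}
Let $d_0$ be the map $d$ of $V_0$, and give $Pe_i$ the level $\deg P+D-\deg X_i$. If $\xi$ has
level $k$, the loop equation for $V+sU$ has the form
\begin{equation}\label{triang}
 L(\xi)=p(d_0\xi)+(\text{polynomial in correlators of level}<k)+O(s).
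\end{equation}
Also $\cA_\natural$ is the direct sum of the image of $d_0$ and the span of $\cB$. Uniqueness and
polynomiality follow by induction on the power of $s$ and on the level.

For existence, start from any form with the given values on $\cB$. Suppose that all equations hold
modulo $s^m$, where $m\geq0$, and that those of level below $k$ hold modulo $s^{m+1}$. Let $\xi$ be
one of the syzygies \eqref{trivial} of $V_0$, of level $k$. If it is of the first kind then
$L(\xi)=0$. If it is of the second kind, replace the derivatives of $V_0$ in it by those of $V+sU$.
This gives $\xi'=\xi+\xi_1+s\xi_2$, with $\xi_1$ of lower level. By Lemma~\ref{lem:bv}, $L(\xi')$
is a combination of equations of level at most $k-D$. Hence $L(\xi')$, $L(\xi_1)$ and $sL(\xi_2)$
all vanish modulo $s^{m+1}$, and so does $L(\xi)$.

The coefficient of $s^m$ in $L$ therefore vanishes on the kernel of $d_0$ at level $k$. It equals
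$\theta\circ d_0$ for a linear form $\theta$ on cyclic words of level $k$ that vanishes on $\cB$.
By \eqref{triang}, replacing $p$ with $p-s^m\theta$ solves the level-$k$ equations modulo $s^{m+1}$
and preserves the previous conditions. We run through all $k$ and then increase $m$. Each
coefficient of each correlator is altered at most once, so the process defines a solution.
\end{proof}

To verify the hypothesis we use the standard complex of $J$-bimodules \cite{Ginzburg}
\begin{equation}\label{complex}
 J\otimes J\xrightarrow{\ \iota\ }\bigoplus_iJe_iJ\xrightarrow{\ H\ }\bigoplus_iJ\,\rmd X_i\,J
 \xrightarrow{\ \mu\ }J\otimes J\longrightarrow J\longrightarrow0 .
\end{equation}
The two sums are free bimodules. The maps are $\iota(1\otimes1)=\sum_i[X_i,e_i]$, then
$H(e_i)=\rmd r_i$, expanded by the Leibniz rule, and $\mu(\rmd X_i)=X_i\otimes1-1\otimes X_i$. We
write $HH_i$ and $HC_i$ for Hochschild and cyclic homology, so that $HC_0(J)=J_\natural$.

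\begin{lemma}\label{lem:syz}
If $\ker H=\operatorname{im}\iota$ and $HC_1(J)=0$, then all syzygies of $V$ are trivial. Both
conditions hold when $J$ is a finite product of matrix algebras.
\end{lemma}

The proof is in appendix~\ref{app:syz}.

In the solvable models the top-degree potential has further syzygies, and we need a second
criterion. Call a homogeneous element $q\in\cA$ \emph{reducible} if it is the top-degree part of an
element of $I$ and if, for every word $P$, the equations \eqref{loop} express $p(Pq)$ as a
polynomial in correlators of lower level. In this definition $p(1)$ is treated as a variable.

\begin{proposition}\label{prop:finite}
Let $\bar J$ be the quotient of $\cA$ by the ideal generated by some reducible elements. Suppose
that $\bar J_\natural$ is spanned by a set $\cB\ni1$ of $\ell$ homogeneous elements. Suppose also
that the equations $r_i=0$ have $\ell$ inequivalent irreducible matrix solutions, whose sizes
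satisfy $\sum_aN_a^2\geq\dim\bar J$. Then $\cB$ is a base.
\end{proposition}

\begin{proof}
The algebra $J$ has dimension at most $\dim\bar J$ and surjects onto $\prod_aM_{N_a}(\C)$. It
therefore equals this product, and all syzygies are trivial by Lemma~\ref{lem:syz}.

Let $\chi_a$ be the characters of the $\ell$ classical solutions. We construct a solution
$p=\sum_a\epsilon_a\chi_a+O(\epsilon^2)$ over $\C[[\epsilon_1,\dots,\epsilon_\ell]]$. The linear
term gives $L=O(\epsilon^2)$. Suppose that $L=O(\epsilon^m)$. Since $p=O(\epsilon)$,
Lemma~\ref{lem:bv} gives $L(\xi)=O(\epsilon^{m+1})$ for every syzygy $\xi$. The part of $L$ of
degree $m$ is thus $\theta\circ d$ for some $\theta$ of degree $m$ in $\epsilon$, and $p-\theta$
satisfies $L=O(\epsilon^{m+1})$.

By induction on the level, there are polynomials $\Pi_w$, linear in $w\in\cA_\natural$, such that
$p(w)=\Pi_w(p|_\cB)$ for every solution. Apply this to the formal solution and differentiate at
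$\epsilon=0$. The $\chi_a$ are linearly independent, so the map $\epsilon\mapsto p|_\cB$ has an
invertible linear part. The $\ell$ series $p(b)$, $b\in\cB$, are then algebraically independent.
When evaluated on these series, $w\mapsto\Pi_w$ solves \eqref{loop} and takes the prescribed values
on $\cB$. These are polynomial identities, so they hold for all values.
\end{proof}

In the applications $\bar J$ does not depend on the couplings, and the $\Pi_w$ are polynomial in
the couplings and the inverses of the leading ones. The final identities then pass from generic
couplings to all couplings with nonzero leading terms. It is thus enough to find the $\ell$
classical solutions for generic couplings.

\section{Quartic and cubic models at generic couplings}

We consider the interactions
\begin{align}
 V_0(A,B)&=\frac\alpha4(A^4+B^4)+\frac\beta2ABAB+\gamma A^2B^2, & D&=4,\label{quartic}\\
 V_0(A_0,A_1,A_2)&=\frac\alpha3\sum_iA_i^3+\beta A_0A_1A_2+\gamma A_0A_2A_1, & D&=3,\label{cubic}
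\end{align}
and take the resolvent of $A$ or $A_0$. The algebra $J=J(V_0)$ depends on the point
$(\alpha:\beta:\gamma)\in\PP^2$. In the two cases it is the cubic or the quadratic algebra of
type~A of Artin and Schelter \cite{AS}, also called a three-dimensional Sklyanin algebra. For
\eqref{cubic} the relations are familiar from deformations of supersymmetric Yang--Mills theory
\cite{BJL}.

\subsection{The Sklyanin curve}

Write $r_i=\sum_jM_{ij}X_j$, and read the entries of $M$ as bilinear forms on $\PP^1\times\PP^1$ or
linear forms on $\PP^2$. With $z_1,z_2$ the ratios $A/B$ in the first and second letter,
\[
 M=\begin{pmatrix}\alpha z_1z_2+\gamma&\gamma z_1+\beta z_2\\ \beta z_1+\gamma z_2&\gamma z_1z_2+\alpha\end{pmatrix}
 \qquad\text{or}\qquad
 M=\begin{pmatrix}\alpha a_0&\gamma a_2&\beta a_1\\ \beta a_2&\alpha a_1&\gamma a_0\\ \gamma a_1&\beta a_0&\alpha a_2\end{pmatrix}.
\]
The couplings are \emph{degenerate} if $M$ has corank at least two somewhere. For \eqref{quartic}
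this happens at six points,
\begin{equation}
 (1:\pm1:\pm1),\qquad(1:0:0),\qquad(0:1:0).
\end{equation}
The first four are exactly the quartic models of \cite{K}. The last two become $(1:1:1)$ and
$(1:1:-1)$ in the basis $(A\pm B)/\sqrt2$. For \eqref{cubic} the degenerate points are those where
$\alpha^3=\beta^3=\gamma^3$ or two couplings vanish \cite{ATV}. The three-matrix model of \cite{K}
is the point $(1:1:1)$.

At nondegenerate couplings, the scheme $E=\{\det M=0\}$ has an automorphism $\sigma$. It sends
$(z_1,z_2)$ to $(z_2,z_3)$, where $(z_3:1)$ is the kernel of $M$, or it sends $a$ to the kernel of
$M(a)$. The scheme $E$ is a smooth curve of genus one when, respectively,
\begin{gather*}
 \alpha\beta\gamma(\alpha^2-\beta^2)\bigl((\alpha+\beta)^2-4\gamma^2\bigr)\bigl((\alpha-\beta)^2-4\gamma^2\bigr)\neq0,\\
 \alpha\beta\gamma\bigl((\alpha^3+\beta^3+\gamma^3)^3-27\alpha^3\beta^3\gamma^3\bigr)\neq0 .
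\end{gather*}
We call the couplings \emph{aperiodic} if $E$ is a smooth curve and $\sigma$ has infinite order.
Then $\sigma$ is a translation and has no finite orbit.

All couplings outside a countable union of curves are aperiodic. Indeed, over the nondegenerate
couplings with $\det M\not\equiv0$ the schemes $E$ form a flat projective family, so $\sigma^m=1$
is a closed condition. It suffices to exhibit one point at which it fails for all $m\geq1$. For
\eqref{quartic} take $(0:-2:1)$, where $E$ is the double curve $(z_1-z_2)^2=0$ and $\sigma^m$ sends
$z_1$ to $z_1+m(z_2-z_1)$. For \eqref{cubic} take the same point, where $\sigma$ doubles $a_1/a_2$
on the line $a_0=0$. The first example also shows that the model of \cite{KZ}, which has
$\beta=-2\gamma$, is aperiodic for all but countably many ratios $\alpha/\gamma$. For rational
couplings only $m\leq12$ need be tested, by Mazur's bound on rational torsion \cite{Mazur}.

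\begin{theorem}\label{thm:main}
Let $V=V_0+V_1$, with $V_0$ given by \eqref{quartic} or \eqref{cubic} and $V_1$ any potential of
lower degree.
\begin{enumerate}
\item[(a)] At aperiodic couplings there is a base with $\nu_k$ elements of level $k$, where
\begin{equation}\label{count}
 \sum_{k\geq0}\nu_kx^k=\frac{(1+x+x^2)^2}{1-x^4}\quad\text{for \eqref{quartic}},\qquad
 \sum_{k\geq0}\nu_kx^k=\frac{(1+x)^3}{1-x^3}\quad\text{for \eqref{cubic}}.
\end{equation}
\item[(b)] For $(\alpha:\beta:\gamma)$ outside a countable union of curves, the base can be chosen
to contain every power of the first matrix. Every series $z^{-1}+\sum_{k\geq1}c_kz^{-k-1}$ is then
the resolvent of a normalised solution, and the loop equations do not close.
\item[(c)] Take \eqref{quartic} with $V_1=\frac12(A^2+B^2)$, and impose invariance under reversal
and signed permutations of $A,B$. At aperiodic couplings one correlator is free at each level
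$2,6,10,\dots$, two are free at each level $4,8,12,\dots$, and these determine the rest. Outside a
countable union of curves, the moments $p(A^2),p(A^4),\dots$ can be prescribed arbitrarily.
\end{enumerate}
\end{theorem}

For example, at level eight the quartic model has $64$ equations for $36$ cyclic words. At aperiodic
couplings their rank is $34$. The ratio of equations to unknowns grows without bound with the
level, but the system never reaches full rank.

\subsection{Proof of the count}

We use the following results of Artin, Schelter, Tate and Van den Bergh \cite{AS,ATV}.
\begin{enumerate}
\item[(i)] At nondegenerate couplings the complex $0\to J\to J^n\to J^n\to J\to\C\to0$, with middle
map $M$ and neighbouring maps $(X_i)$, is exact. The Hilbert series $h(x)$ of $J$ is
$(1-x)^{-2}(1-x^2)^{-1}$ for \eqref{quartic} and $(1-x)^{-3}$ for \eqref{cubic}.
\item[(ii)] If $E$ is a smooth curve, $J$ has a central non-zero-divisor $\Omega$ of degree $D$, and
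\[
 T:=J/\Omega J=\bigoplus_{k\geq0}H^0(E,\cL_k),\qquad
 \cL_k=\cL\otimes\sigma^*\cL\otimes\dots\otimes(\sigma^{k-1})^*\cL .
\]
Here $\cL$ is the base-point-free line bundle whose sections are the generators. The product is
$(bb')(y)=b(y)\,b'(\sigma^ky)$ for $b\in T_k$ and $y\in E$.
\end{enumerate}
The graded ring of fractions of $T$ is the skew Laurent ring $Q=\C(E)[u^{\pm1}]$, in which
$uf=f^\sigma u$ and $f^\sigma=f\circ\sigma$. Its part $Q_k$ consists of the rational sections of
$\cL_k$.

For generic parameters the homology of $J$ was computed by Van den Bergh \cite{VdB} and Marconnet
\cite{Marconnet}. We give an argument that covers every aperiodic point.

\begin{lemma}\label{lem:der}
At aperiodic couplings the centre of $J$ is $\C[\Omega]$. Modulo inner derivations, the derivations
of $J$ have the basis $\Omega^m\mathcal E$, $m\geq0$, where $\mathcal E$ multiplies by the degree.
\end{lemma}

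\begin{proof}
A central element $fu^k$ of $T$ commutes with $\C(E)$, which forces $f=0$ if $k>0$. A homogeneous
central element of $J$ of positive degree is therefore $\Omega$ times a central element. This gives
the first claim.

Let $\xi$ be a homogeneous derivation of degree $k\geq-1$. Then $\xi(\Omega)$ is central of
positive degree, so $\xi$ descends to $T$ and extends to $Q$. Suppose first that $k\neq0$, and write
$\xi(f)=\eta(f)u^k$ for $f\in\C(E)$. Applying $\xi$ to $f_1f_2=f_2f_1$ gives
\[
 \eta(f_1)\bigl(f_2^{\sigma^k}-f_2\bigr)=\eta(f_2)\bigl(f_1^{\sigma^k}-f_1\bigr).
\]
Since $\sigma^k\neq1$, there is $b\in Q_k$ such that $\xi-\ad b$ vanishes on $\C(E)$. Write
$(\xi-\ad b)(u)=cu^{k+1}$. The relation $uf=f^\sigma u$ gives $c\,(f^{\sigma^{k+1}}-f^\sigma)=0$ for
all $f$. Hence $c=0$, and $\xi=\ad b$ on $Q$.

For every $v\in T_1$ the section
\[
 [b,v](y)=b(y)\,v(\sigma^ky)-v(y)\,b(\sigma y)
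\]
is regular. Given $y$, we can choose $v$ nonzero at both $y$ and $\sigma^ky$. Thus $b$ has a pole
at $y$ if and only if it has one at $\sigma y$. There are no finite orbits, so $b$ has no poles. If
$k=-1$ then $b=0$, because its line bundle has negative degree. If $k>0$ then $b\in T_k$. In both
cases $\xi$ differs from an inner derivation of $J$ by $\Omega\xi'$, where $\xi'$ is a derivation
of degree $k-D$.

If $k=0$, then $\xi$ generates a connected group of graded automorphisms, which acts on $E$ and
preserves $\cL$. Only finitely many automorphisms of a curve of genus one preserve a line bundle of
positive degree. The action on $E$ is therefore trivial, and $\xi$ is a multiple of $\mathcal E$.

By induction on the degree, the $\Omega^m\mathcal E$ span. They are independent modulo inner
derivations because $\Omega^m\mathcal E(\Omega)=D\Omega^{m+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
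Put a zero on the left of \eqref{complex}. This is a complex of graded free right modules, and
tensoring it with $\C$ gives the exact complex (i). It is therefore exact. In particular
$\ker H=\operatorname{im}\iota$.

The resolution computes Hochschild homology, and $HH_i(J)=0$ for $i>3$. Modulo commutators, $\iota$
becomes $b\mapsto\sum_i[b,X_i]e_i$. By \eqref{cyc}, $H$ sends $\sum_iP_ie_i$ to the variations of
the $r_j$ under $\delta X_i=P_i$. Hence $HH_3(J)$ is the centre and $HH_2(J)$ is the space of
derivations modulo inner ones, both with degrees raised by $D$. By Lemma~\ref{lem:der}, each has
dimension one in the degrees $D,2D,\dots$ and vanishes in all others.

Two general facts hold for a connected graded algebra over $\C$ with finite-dimensional pieces. In
each positive degree there are exact sequences $0\to HC_{i-1}\to HH_i\to HC_i\to0$
\cite[Theorem 4.1.13]{Loday}. Moreover the numbers $\varepsilon_k=\sum_i(-1)^i\dim HC_i(J)_k$
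satisfy \cite{Igusa,EG}
\begin{equation}\label{euler}
 \prod_{k\geq1}(1-x^k)^{-\varepsilon_k}=\prod_{m\geq1}h(x^m).
\end{equation}
In positive degrees the sequences give $HC_i=0$ for $i\geq3$, then $HC_2\cong HH_3$, and finally
$\dim HC_1=\dim HH_2-\dim HH_3=0$. In degree zero $HC_1(\C)=0$. By Lemma~\ref{lem:syz}, all
syzygies of $V_0$ are trivial.

For \eqref{quartic}, formula \eqref{euler} gives $\varepsilon_k=2$ for odd $k$ and
$\varepsilon_k=3$ for even $k$. For \eqref{cubic} it gives $\varepsilon_k=3$. The dimension of
$(J_\natural)_k$ is $\varepsilon_k-1$ if $D$ divides $k$, and $\varepsilon_k$ otherwise. These are
the numbers \eqref{count}, so Theorem~\ref{thm:lift} proves (a).

In appendix~\ref{app:limit} we show that for each $k$ the $k$th power of the first matrix is
nonzero in $J_\natural$ on a dense Zariski-open set of couplings. Outside a countable union of
curves, all these powers can thus be included in a homogeneous basis. Prescribing a transcendental
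series for $W$ then excludes closure, which proves (b). The appendix gives the same nonvanishing
for $A^k+B^k$ with $k$ even. It also shows that the invariant part of $J_\natural$ has Hilbert
series $(1+x^2+x^4)/(1-x^4)$ at aperiodic couplings. Choosing the span of $\cB$ to be stable under
the symmetry group gives (c).
\end{proof}

\subsection{General potentials}

The last statement of Theorem~\ref{thm:lift} carries the result to all larger families.

\begin{corollary}\label{cor:general}
Let $n\geq2$ and $D\geq3$, and let $V$ contain every cyclic word of length at most $D$ in $n$
matrices, with indeterminate couplings. The loop equations close if and only if $(n,D)=(2,3)$.
\end{corollary}

\begin{proof}
Closure for $(2,3)$ is shown in \cite{COT,K}; linear terms can be removed by shifting the matrices.
In the other cases choose couplings as in Theorem~\ref{thm:main}(b), in \eqref{quartic} if
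$D\geq4$ and in \eqref{cubic} if $D=3$. Add $\frac12X_i^2$ for each remaining matrix and call the
result $V_*$. It is homogeneous if the added matrices have degree $2$ or $3/2$ respectively. The
additions leave $J$ and $\iota$ unchanged and add an identity block to $H$. Thus
Lemma~\ref{lem:syz} and Theorem~\ref{thm:lift} apply to $V_*$, with a base containing all powers of
$X_0$.

Suppose that the equations close with a polynomial $F$. The implication involves countably many
denominators. Choose a complex potential $V'$ at which none of them vanishes, and at which the
coefficient of $F$ that depends only on the couplings is nonzero. Fix a transcendental series
$W=z^{-1}+\cdots$ with complex coefficients. By Theorem~\ref{thm:lift} it is the resolvent of a
$\C[[s]]$-valued solution for $V_*+s(V'-V_*)$. On this solution $F$ becomes a nonzero polynomial
over $\C((s))$ with $F(z,W)=0$. Its lowest term in $s$ is an algebraic equation for $W$, a
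contradiction.
\end{proof}

\section{Solvable two- and three-matrix models}

We now return to the models of \cite{K}. The quartic ones are \eqref{quartic} plus
$\frac12(A^2+B^2)$, and the three-matrix model is \eqref{cubic} with couplings $(g,g,g)$ plus
$\frac12\sum_iA_i^2$.

\begin{theorem}\label{thm:finite}
The cubic two-matrix model at generic couplings, and the four quartic models and the three-matrix
model at every $g\neq0$, have finite bases. The numbers of free correlators are those of
Table~\ref{tab}.
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Model & All solutions & Symmetric solutions\\
\midrule
Generic cubic two-matrix & 3 & 3\\
Quartic $(g,g,g)$ & 4 & 1\\
Quartic $(g,-g,g)$ & 1 & 1\\
Quartic $(g,g,-g)$ & 5 & 2\\
Quartic $(-g,g,g)$ & 8 & 2\\
Cubic three-matrix & 4 & 2\\
\midrule
3-state Potts, equal couplings & 8 & 4\\
General 3-state Potts & 8 & 8\\
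\bottomrule
\end{tabular}
\caption{Numbers of free correlators. Symmetric solutions are invariant under reversal. They are
also invariant under signed permutations in the quartic models, and under $S_3$ in the three-matrix
model and the Potts model with equal couplings. The last two rows are proved in Section 6.}
\label{tab}
\end{table}

The proof occupies the rest of this section. We put $X=(A+B)/\sqrt2$ and $Y=(A-B)/\sqrt2$. The
changes of basis for $(g,g,g)$ and $(-g,g,g)$ are those of \cite[appendix C]{K}.

\subsection{Bilinear models}

Let $V=V_1(U_1)+V_2(U_2)-cU_1U_2$ with $c\neq0$ and $\deg V_i'=d_i\geq2$. The elements $U_i^{d_i}$
are reducible by \eqref{loop}, and $[U_1,U_2]$ is reducible by \eqref{comm}. Hence we may take
$\bar J=\C[U_1,U_2]/(U_1^{d_1},U_2^{d_2})$. For generic linear couplings the potential has $d_1d_2$
distinct scalar critical points. By Proposition~\ref{prop:finite} and the remark after it,
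\begin{equation}
 \{U_1^aU_2^b:\ 0\leq a<d_1,\ 0\leq b<d_2\}
\end{equation}
is a base. Its elements are fixed by reversal.

A generic binary cubic is a sum of two cubes, so the generic cubic two-matrix model is of this form
with $d_1=d_2=2$. It has three free correlators. For $(-g,g,g)$, the variables
$U_{1,2}=(\pm A+iB)/\sqrt2$ give $V=-\frac g2(U_1^4+U_2^4)-U_1U_2$, so there are eight. The
symmetries are generated by $U_1\leftrightarrow U_2$ and $(U_1,U_2)\mapsto(iU_1,-iU_2)$. They leave
$p(U_1U_2)$ and $p(U_1^2U_2^2)$.

\subsection{Decoupled models}

Suppose that $V$ is a sum of two potentials in disjoint sets of matrices. Then normalised solutions
correspond bijectively to pairs of normalised solutions of the two parts. The argument is standard
in free probability \cite{Voiculescu,NSS}.

For uniqueness, sum \eqref{comm} over the first set only. The linear term vanishes. Take $P$ to
begin with a letter of the first set and end with one of the second. The term $p(1)p(P)$ then
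occurs exactly once, so every mixed correlator is a polynomial in shorter ones. For existence, the
moment-cumulant formula shows that \eqref{loop} is equivalent to the conditions
$\kappa_{m+1}(r_i,X_{j_1},\dots,X_{j_m})=\delta_{m,1}\delta_{i,j_1}$ on the free cumulants. The
free product of two solutions satisfies them, since its mixed cumulants vanish.

For $(g,g,g)$ we have $V=\frac12(X^2+Y^2)+\frac g2(X^4+Y^4)$, so $\{1,X,X^2,Y,Y^2\}$ is a base.
Symmetry leaves $p(X^2+Y^2)$. For the three-matrix model put $Y_j=\sum_k\omega^{jk}A_k$ with
$\omega=e^{2\pi i/3}$. Then
\begin{equation}
 V=\Bigl(\frac16Y_0^2+\frac g9Y_0^3\Bigr)+\Bigl(\frac13Y_1Y_2+\frac g9(Y_1^3+Y_2^3)\Bigr),
\end{equation}
so $\{1,Y_0,Y_1,Y_2,Y_1Y_2\}$ is a base. Permutation symmetry leaves $p(Y_0)$ and $p(Y_1Y_2)$.

\subsection{$(\alpha,\beta,\gamma)=(g,g,-g)$}

Here $V=\frac12(X^2+Y^2)+gXYXY$. The elements $XYX$ and $YXY$ are reducible. So is
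$X^2-Y^2=Xr_X-r_YY$, by the variation $\delta X=PX$, $\delta Y=-YP$. In the quotient $\bar J$ the
element $c=X^2=Y^2$ is central and $cXY=cYX=0$. Thus $\bar J$ is spanned by the nine elements
\[
 1,\ X,\ Y,\ XY,\ YX,\ c,\ cX,\ cY,\ c^2 .
\]
Cyclically $cX=YXY=0$, and likewise $cY=0$. Hence $\bar J_\natural$ is spanned by the six elements
$1$, $X$, $Y$, $XY$, $X^2+Y^2$, $X^2Y^2$.

The classical equations have five scalar solutions, namely the origin and the four points
$X^2=Y^2=-1/(2g)$. They also have the solution $(X,Y)=(2g)^{-1/2}(\Gamma_1,\Gamma_2)$, where
$\Gamma_1,\Gamma_2$ are two Pauli matrices. Since $5+2^2=9$, Proposition~\ref{prop:finite} applies.
Five correlators are free, and symmetry leaves the last two.

\subsection{$(\alpha,\beta,\gamma)=(g,-g,g)$}

With $Z,\bar Z=(A\pm iB)/\sqrt2$ we have $V=Z\bar Z+g(Z\bar Z)^2$. The variation $\delta Z=PZ$,
$\delta\bar Z=-\bar ZP$ is a syzygy, and gives
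\[
 \sum_{P=P_1ZP_2}p(P_1)\,p(ZP_2)=\sum_{P=P_1\bar ZP_2}p(P_1\bar Z)\,p(P_2).
\]
If $P$ begins and ends with the same letter, this expresses $p(1)p(P)$ through shorter correlators.
Every nonempty cyclic word other than $(Z\bar Z)^k$ has such a representative. For $k\geq2$ the
variation $\delta Z=(Z\bar Z)^{k-2}Z$ reduces $p((Z\bar Z)^k)$ as well. A normalised solution is
therefore determined polynomially by $p(Z\bar Z)=\frac12p(A^2+B^2)$.

To see that every value occurs, take a symmetric solution $p$ for $(g,g,g)$ and set
\[
 \tilde p(w)=\tfrac12\Tr w(\Gamma_1,\Gamma_2)\cdot p(w)
\]
for words $w$ in $A,B$. Only words even in both letters contribute, and these evaluate to $\pm1$ on
$(\Gamma_1,\Gamma_2)$. Each monomial of $r_A$ evaluates to $\Gamma_1$, except $BAB$, which gives
$-\Gamma_1$. The same holds for $r_B$ with the letters exchanged. After the change
$\beta\mapsto-\beta$, all terms of a given loop equation thus acquire the same sign. Hence
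$\tilde p$ is a symmetric solution for $(g,-g,g)$, with the same second moment. This completes the
proof of Theorem~\ref{thm:finite}.\qed

\section{The 3-state Potts model}

We write the potential with unequal couplings as
\begin{equation}\label{potts}
 V=\sum_{i=0}^2\Bigl(\frac{g_i}3X_i^3+\frac{m_i}2X_i^2-h_iX_i\Bigr)-\frac12S^2,\qquad S=X_0+X_1+X_2 .
\end{equation}
The general model of \cite{K} is the case $h_i=0$.

\begin{theorem}\label{thm:potts}
If $g_0g_1g_2\neq0$, then the eight correlators
\begin{equation}
 p(X_i),\qquad p(X_iS)\quad(i=0,1,2),\qquad p(S^3),\qquad p(S^4)
\end{equation}
can be prescribed arbitrarily, and they determine a normalised solution polynomially. Every such
solution is invariant under reversal. For equal couplings, the $S_3$-invariant solutions are freely
parameterised by the first four moments of $S$.
\end{theorem}

\begin{proof}
We have $r_i=g_iX_i^2+m_iX_i-h_i-S$. The $X_i^2$ are reducible by \eqref{loop}, and the elements
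$[X_i,S]=-[X_i,r_i]$ are reducible by \eqref{comm}. Let $\bar J$ be the quotient by all of these,
so that $S$ is central in $\bar J$. The relation $(S-X_0-X_1)^2=0$ reads
\[
 X_0X_1+X_1X_0=2S(X_0+X_1)-S^2 .
\]
The left side commutes with $X_0$, because $X_0^2=0$. Hence $S[X_0,X_1]=0$, and $S$ annihilates the
whole commutator ideal. It follows that $S\bar J$ is spanned by $S$ times the eight square-free
commutative monomials. Also $\bar J/S\bar J$ is the exterior algebra on two generators. Thus
$\dim\bar J\leq12$, and $\bar J$ vanishes above degree four.

In degree two, $\bar J_\natural$ is spanned by the three words $X_iX_j$ with $i<j$, and so by the
$X_iS$. In degree three it is spanned by $SX_0X_1$, $SX_1X_2$ and $SX_2X_0$. Each of these is
cyclically equal to $X_0X_1X_2$, and their sum is $S^3/2$. In degree four it is spanned by
$SX_0X_1X_2=S^4/6$. We therefore take $\cB=\{1,X_i,X_iS,S^3,S^4\}$, which has nine elements.

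The map $x\mapsto(g_ix_i^2+m_ix_i-\sum_jx_j)_i$ on $\C^3$ is finite of degree eight, so there are
eight scalar classical solutions for generic $h$. For the ninth, put $X_i=v_i-m_i/(2g_i)$ with
$v_0+v_1+v_2=0$. The classical equations become
\begin{equation}\label{triangle}
 v_i^2=\lambda_i,\qquad g_i\lambda_i=h_i+\frac{m_i^2}{4g_i}-\sum_j\frac{m_j}{2g_j}.
\end{equation}
They say that $v_0,v_1$ generate the Clifford algebra with $v_0^2=\lambda_0$, $v_1^2=\lambda_1$ and
$v_0v_1+v_1v_0=\lambda_2-\lambda_0-\lambda_1$. For generic $h$ its quadratic form is nondegenerate,
and the algebra is $M_2(\C)$. Since $8+2^2=12$, Proposition~\ref{prop:finite} and the remark after
it show that $\cB$ is a base whenever $g_0g_1g_2\neq0$.

Reversal fixes each element of $\cB$ in $\cA_\natural$. The $S_3$-invariants in its span are
spanned by $1,S,S^2,S^3,S^4$.
\end{proof}

The commuting critical points would account for only seven parameters. The eighth is the filling
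fraction of the solution \eqref{triangle}, in which three spin-$\frac12$ operators close into a
triangle. For equal couplings the count agrees with the four constants $c_{0,0},\dots,c_{0,3}$ in
the fixed and free boundary curves of \cite{K}.

\section{Discussion}

We have found two kinds of behaviour within the same families of potentials. At the degenerate
Sklyanin points studied in \cite{K}, finitely many correlators determine all the others. At
aperiodic couplings the number of free correlators grows linearly with the cutoff, and for very
general couplings they include every moment of one matrix. The equations greatly outnumber the
unknowns in both cases, so that comparison cannot tell them apart. The difference lies in whether
the top-degree potential has syzygies beyond \eqref{trivial}.

These results concern what the loop equations imply algebraically. They do not decide whether the
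perturbative resolvent of a generic model is algebraic. That solution is selected at small coupling
by a growth bound on the correlators \cite{GMS}, which we have not imposed. For the bootstrap,
Theorem~\ref{thm:main} gives the exact number of variables that positivity has to constrain at each
cutoff, at aperiodic couplings.

The remaining nondegenerate couplings are open. They include the lines $\alpha=0$ and $\gamma=0$ of
\eqref{quartic}, and the transposition-invariant line $\beta=\gamma$ of \eqref{cubic}, on which
$\sigma^2=1$. At such points $J$ can have further derivations, and their quadratic equations would
have to be examined. We expect that infinitely many correlators remain free, so that a finite base
would characterise the degenerate points, but we have not proved this.

\appendix

\section{Syzygies and cyclic homology}\label{app:syz}

Here we prove Lemma~\ref{lem:syz}. The first step is a case of Quillen's formula for cyclic
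homology \cite{Quillen}.

\emph{Step 1: $I\cap[\cA,\cA]=[\cA,I]$.} The space $HC_1(J)$ is the kernel of the commutator map
$\Lambda^2J\to J$, modulo the elements $ab\wedge c+bc\wedge a+ca\wedge b$. Suppose that
$\sum_l[a_l,b_l]\in I$. Since $HC_1(J)=0$, the element $\sum_la_l\wedge b_l\in\Lambda^2\cA$ is a sum
of such three-term expressions and an element of $\cA\wedge I$. The commutator map kills the
former, so $\sum_l[a_l,b_l]\in[\cA,I]$.

\emph{Step 2: bimodule relations.} Let $\cF=\bigoplus_i\cA e_i\cA$ be the free bimodule. Let
$\pi:\cF\to I$ send $e_i$ to $r_i$, and let $K$ be its kernel. Let $K_0\subset K$ be the
sub-bimodule generated by $\sum_i[X_i,e_i]$ and by all $\pi(f)f'-f\pi(f')$ with $f,f'\in\cF$. We
claim that $K=K_0$.

Differentiating the identity $\pi(f)=0$ shows that an element $f\in K$ reduces modulo $I$ to an
element of $\ker H=\operatorname{im}\iota$. Hence $K\subset K_0+I\cF+\cF I=K_0+I\cF$, and so
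$K=K_0+(K\cap I\cF)$. Left ideals of a free algebra are free modules \cite{Cohn}. Therefore $K$ is
a direct summand of $\cF$ as a left module, and $K\cap I\cF=IK$. Finally $IK\subset K_0$, because
$\pi(f)f'=\pi(f)f'-f\pi(f')$ when $f'\in K$.

\emph{Step 3: cyclic relations.} Let $\xi=\sum_iP_ie_i$ be a syzygy. By Step 1 we can write
$\sum_iP_ir_i=\sum_l[a_l,\pi(f_l)]$, so that $\xi-\sum_l[a_l,f_l]\in K=K_0$. Apply the map
$ae_ib\mapsto(ba)e_i$. It fixes $\xi$, kills the commutators, and sends $K_0$ into the span of
\eqref{trivial}. Thus $\xi$ is trivial.

Now let $J$ be a finite product of matrix algebras. Then $HC_1(J)=0$ by Morita invariance. The
equality $\operatorname{im}H=\ker\mu$ holds for any algebra given by generators and relations. The
algebra $J\otimes J^{\rm op}$ is semisimple, so taking bimodule duals is exact. This duality
exchanges $\mu$ with $\iota$ up to sign, and fixes $H$ by \eqref{cyc}. It therefore gives
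$\ker H=\operatorname{im}\iota$.\qed

\section{The commutative limit}\label{app:limit}

Here we prove the statements used in parts (b) and (c) of Theorem~\ref{thm:main}, by the
degeneration to a Poisson algebra used in \cite{VdB,Marconnet}.

The space $(J_\natural)_k$ is the cokernel of a matrix that is linear in the couplings. Aperiodic
couplings are Zariski dense, so by the proof of part (a) its dimension is always at least $\nu_k$.
For a fixed $f$ of degree $k$, the couplings at which the dimension equals $\nu_k$ and $f$ is
nonzero in $J_\natural$ therefore form a Zariski-open set. We must show that this set is nonempty
for $f=A^k$ and $f=A_0^k$, and for $f=A^k+B^k$ with $k$ even.

Let $R$ be the local ring of $\C[\hbar]$ at $\hbar=0$, and let $\kappa$ be a small complex number.
In the quartic case take $(\alpha,\beta,\gamma)=(\hbar^2,\kappa\hbar^2-2,1)$. Let $J_R$ be the
$R$-algebra with generators $A,B,C$, of degrees $1,1,2$, and relations
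\[
 [A,B]=\hbar C,\qquad[B,C]=\hbar(A^3+\kappa BAB),\qquad[C,A]=\hbar(B^3+\kappa ABA).
\]
In the cubic case take $(\alpha,\beta,\gamma)=(\hbar,\kappa\hbar-1,1)$, and define $J_R$ by
$[A_1,A_2]=\hbar(A_0^2+\kappa A_1A_2)$ and its cyclic permutations.

Inverting $\hbar$ gives $J$ at these couplings, and setting $\hbar=0$ gives a polynomial ring
$\mathcal P$ in three variables. By (i) the two have the same Hilbert series, so $J_R$ is free over
$R$. The commutator divided by $\hbar$ reduces to the bracket
$\{f_1,f_2\}=\det(\nabla f_1,\nabla f_2,\nabla\phi)$, where
\[
 \phi=\tfrac12c^2+\tfrac14(a^4+b^4)+\tfrac\kappa2a^2b^2
 \qquad\text{or}\qquad
 \phi=\tfrac13(a_0^3+a_1^3+a_2^3)+\kappa a_0a_1a_2 .
\]
The module $\mathcal N=J_R/\hbar^{-1}[J_R,J_R]$ has generic fibre $J_\natural$ and special fibre
$\mathcal P/\{\mathcal P,\mathcal P\}$.

The special fibre is spanned over $\C[\phi]$ by any homogeneous basis of the Milnor algebra
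$\mathcal P/(\nabla\phi)$; see also \cite{Pichereau}. Indeed, any polynomial vector field can be
written as $v=\operatorname{curl}w+f\mathbf e$, with $\mathbf e$ the weighted Euler field, by
choosing $f$ to match the divergence. Writing $x_i$ for the three variables, we get
$v\cdot\nabla\phi=\sum_i\{w_i,x_i\}+Df\phi$, and the claim follows by induction on the degree.

The Milnor algebra has Hilbert series $(1+x+x^2)^2$ or $(1+x)^3$. In degree $k$ the special fibre
of $\mathcal N$ thus has dimension at most $\nu_k$, while the generic fibre has dimension at least
$\nu_k$. Hence $\mathcal N_k$ is free of rank $\nu_k$. An element that is nonzero in the special
fibre is then nonzero in the generic one, and it suffices to work at $\hbar=0$.

Integration against $e^{-\phi}$, over a contour without boundary along which it decays, annihilates
brackets. This is because $e^{-\phi}\,\rmd f_1\wedge\rmd f_2\wedge\rmd\phi$ is exact. In the
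quartic case, $\kappa=0$ and the contour $\mathbb R^3$ show that $a^k+b^k$ is nonzero for even $k$.
For the pure powers, integrate $c$ over $\mathbb R$ and each other variable over the contour
$\mathcal C$ that runs from $e^{2\pi i/D}\infty$ to $0$ and then to $+\infty$. The moment
\[
 I_j=\int_{\mathcal C}x^je^{-x^D/D}\,\rmd x
\]
is a positive multiple of $1-e^{2\pi i(j+1)/D}$, so it vanishes only when $D$ divides $j+1$. At
$\kappa=0$ the integral of $a^k$ or $a_0^k$ is a nonzero multiple of $I_k$. Its derivative in
$\kappa$ is a nonzero multiple of $I_{k+2}I_2$ or $I_{k+1}I_1^2$ respectively, which is nonzero
whenever $I_k=0$. For each $k$ the integral is therefore nonzero for some small $\kappa$, as
required.

It remains to count the invariants in the quartic case. Signed permutations and reversal act on
$\mathcal N$, through $C\mapsto\pm C$, and they fix $\phi$. At $\kappa=0$ the special fibre has the
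basis $\phi^ma^ib^j$ with $0\leq i,j\leq2$. Its invariants are spanned by the products of $\phi^m$
with $1$, $a^2+b^2$ and $a^2b^2$, which gives the series $(1+x^2+x^4)/(1-x^4)$. Since $\mathcal N$
is free, the generic fibre has the same series. Finally, the dimension of each isotypic part of
$(J_\natural)_k$ is upper semicontinuous in the couplings. It is therefore constant on the set
where the total dimension takes its minimum $\nu_k$, and this set contains all aperiodic
couplings.\qed

\end{document}
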